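# Minimum-Energy Multicast With a Limited Number of Simultaneous Transmitters

Claude

*Autonomous unpublished manuscript*

***Abstract*—When only energy matters, it is customary to let the nodes of a wireless network transmit one at a time. We determine the cost of this restriction, allowing arbitrary coding, relaying and interaction. The nodes are uniformly spread in a square, and the path-loss exponent is $\alpha$. The links have independent fast-fading signs that are learned only after each channel use, so beamforming is impossible. A schedule fixed in advance lets at most $m$ nodes transmit in each channel use. For a static network with $2<\alpha<3$, we prove that the minimum energy-per-bit over distance $d$ is**

$$\Theta\big(d\cdot\min\{m,d^2\}^{-(3-\alpha)/2}\big).$$

**Time division therefore loses a factor $\Theta(d^{3-\alpha})$, and the optimal order requires $\Omega(d^2)$ simultaneous transmitters. For multicast, a minimum spanning tree with these edge prices is optimal up to a logarithmic factor. For $m=1$ and every $\alpha>2$, the network coding linear program of Wu, Chou and Kung is within a constant factor of the information-theoretic minimum, for every destination set and every known motion that keeps the nodes uniformly spread. The lower bounds rest on a new converse for interactive Gaussian networks, which charges receivers for pooling their observations.**

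***Index Terms*—Cut-set bound, energy efficiency, interference, mobility, multicast, network coding, transportation inequality.**

## I. INTRODUCTION

This paper asks how many nodes must transmit at the same time if a wireless network is to deliver information with minimum energy.

Wu, Chou and Kung [1] showed that, in a layered model, the answer is one. Their receivers treat interference as noise, so concurrent transmissions are best moved to separate slots. This reduces minimum-energy multicast in a mobile ad hoc network (MANET) to a linear program of polynomial size. They also noted that layering may be suboptimal.

The answer is also one in several problems without layering. Time division attains the minimum energy-per-bit of the Gaussian multiple-access, broadcast and interference channels [2]. Flooding over orthogonal channels is order-optimal for reaching all nodes of a regular network [3]. Beamforming does benefit from simultaneous transmission [4], but it needs channel knowledge at the transmitters.

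A rough calculation suggests a different answer for long-distance relaying. Let a node transmit to a group of $g$ receivers at distance $\ell$. By pooling their samples, the receivers reduce its energy-per-bit from $\ell^\alpha$ to $\ell^\alpha/g$. Forwarding the samples costs about $g$. The total is at least $\ell^{\alpha/2}$, whereas multihop costs about $\ell$. If $m$ nodes send independent streams at once, however, each forwarded sample serves all $m$ streams. Interference then makes cooperation affordable.

We prove that this effect governs all codes. In a static, uniformly spread network with $2<\alpha<3$, under the fading model of Section II, the energy-per-bit over distance $d$ with at most $m$ simultaneous transmitters is, up to constants,

$$\pi_m(d)=\max\{d^{\alpha-2},\ d\,m^{-(3-\alpha)/2}\}.\tag{1}$$

Across $n$ nodes, time division thus wastes a factor of order $n^{(3-\alpha)/2}$. Once time division is imposed, layering costs only a further constant factor. The latter statement holds for all $\alpha>2$ and also for mobile networks.

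The closest earlier work concerns scaling laws. Xie and Kumar [5] proved multihop order-optimal under strong attenuation. Özgür, Lévêque and Tse [6] showed that, under phase fading, multihop has the optimal exponent for $\alpha>3$, while hierarchical cooperation does better for $\alpha<3$. Niesen, Gupta and Shah [7] combined cooperative hops with multihop. Our upper bound is an energy analysis of the schemes of [6], [7].

The main contribution is the matching lower bound. The converses in [3], [5]–[7] are cut-set arguments, and the cut-set bound on energy has the same value for every $m$. Stronger converses are known for a Gaussian relay that reports over a bit pipe. They use concentration [8], reverse hypercontractivity [9] or transportation inequalities [10], and we take the use of transportation from this line of work. Here we must handle any number of relays, which interact over the same noisy medium for any number of rounds. We also use Sato's device of correlating the receivers' noises [11] and the rectangle property from communication complexity. Bounding a wireless network by a wired one is in the spirit of [12].

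## II. CODES OF BOUNDED CONCURRENCY

### A. Static Wireless Ad Hoc Network

Fix $\alpha>2$ and $\Delta\ge1$. We write $x\lesssim y$ if $x\le Ky$ for a constant $K$ depending only on $\alpha$ and $\Delta$, and $x\asymp y$ if also $y\lesssim x$.

A *map* places a set $V$ of $n$ nodes in a square. All maps are assumed *uniformly spread*: distinct nodes have distance $d(u,v)\ge1$, and every point of the square is within $\Delta$ of a node. We use four elementary facts.

- **(G1)** A disc of radius $r\ge1$ contains $\lesssim r^2$ nodes.
- **(G2)** A disc centered at a node, with radius $r$ at most the side of the square, contains at least $c_0r^2$ nodes. Here $c_0=c_0(\Delta)\in(0,1]$.
- **(G3)** For $r\ge1$, two nodes at distance $d$ are joined by at most $\lceil d/r\rceil$ hops, each of length at most $3\Delta r$.
- **(G4)** If $\alpha<3$, $r\ge1/2$ and $E_u\ge0$, then some grid of square cells of side $r$ satisfies

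$$\sum_uE_u\sum_{v\text{ outside the cell of }u}d(u,v)^{-\alpha}\lesssim r^{2-\alpha}\sum_uE_u .$$

The first two follow by comparing areas, and the third by subdividing a segment. For (G4), a randomly shifted grid separates $u$ and $v$ with probability at most $\min\{1,2d(u,v)/r\}$. Now sum over dyadic annuli using (G1).

Time is divided into slots, each one channel use. A code has *concurrency* $m$ if in each slot $i$ only a set $\mathcal A_i$ of at most $m$ nodes transmits. These sets are fixed in advance. Node $v$ observes

$$Y_i(v)=\sum_{u\in\mathcal A_i\setminus\{v\}}\theta_i(u,v)\,d(u,v)^{-\alpha/2}X_i(u)+\text{noise}.\tag{2}$$

The noises are independent Gaussians, normalized to have variance $2$. The $\theta_i(u,v)$ are independent uniform signs, revealed to all nodes at the end of slot $i$. This is a real-valued version of the phase fading in [6].

The input $X_i(u)$ is any function of the messages of $u$, its past observations, the past signs and common randomness. In particular, $X_i$ is independent of $\theta_i$. The number of slots is finite but unrestricted. The energy of node $u$ is $E_u=\sum_i\mathbb E X_i(u)^2$, and the energy of the code is $E=\sum_uE_u$.

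A *session* consists of a source, a set of destinations and a uniform message. Different sessions have independent messages. Let $\epsilon$ be the sum of the error probabilities over all sessions and destinations.

Consider one session from $s$ to a nonempty set $T\subseteq V\setminus\{s\}$. The *minimum energy-per-bit* $\mathcal E_m$ is the infimum of the numbers $e$ such that $b$-bit messages can be sent with $E\le(e+o(1))b$ and $\epsilon\to0$ as $b\to\infty$, using concurrency $m$.

When $m=1$, each receiver can undo its sign. The model is then the Gaussian broadcast model of [1, Sec. III-D], with layering removed.

### B. Mobile Ad Hoc Network

As in [1], a MANET is a known sequence of $L$ maps, with distances $d_1,\dots,d_L$. A code uses the maps in order, and spends any number of slots in each. Nodes keep their memory between maps. A static network has $L=1$.

A *cut* $S$ is a chain $S_1\subseteq\dots\subseteq S_L\subseteq V$. When discussing a slot of map $l$, we write $S$ for $S_l$. Let $b(S)$ be the total number of bits in the sessions that have their source in $S_1$ and a destination outside $S_L$.

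### C. The Cut-Set Bound

In a static network, the usual cut-set bound reads

$$\big((1-\epsilon)b(S)-1\big)\ln2\le\frac14\sum_{u\in S,\ v\notin S}d(u,v)^{-\alpha}E_u .\tag{3}$$

Indeed, the right side is the relative entropy between the network and a copy with the links out of $S$ deleted. In that copy, the $b(S)$ bits are decoded correctly with probability at most $2^{-b(S)}$.

Even for $m=1$, the mutual information across each cut approaches the right side of (3) when Gaussian inputs are spread over many slots. The cut-set bound therefore cannot distinguish between values of $m$.

## III. A CONVERSE THAT CHARGES FOR COOPERATION

### A. Hiding a Signal in Shared Noise

Partition $V$ into *parties*, using the same partition in every slot. Let $X_{ip}$ be the input vector of party $p$ in slot $i$. Let $H_i$ be the channel matrix of (2), with the entries inside each party set to zero. Call a matrix *local* if each of its rows involves the inputs of at most one party.

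All matrices with index $i$ may depend on $\theta_i$. We write $\|\cdot\|$ for the operator norm, and $\gamma$ for the standard Gaussian law or density.

*Lemma 1 (Cooperation Bound):* Fix a code. Suppose that $H_i=A_i\Lambda_i$, where $\|A_i\|\le1$ and $\Lambda_i$ is local. Then there are numbers $C_{ip}\ge0$ with

$$\sum_{i,p}C_{ip}\le\frac12\sum_i\mathbb E|\Lambda_iX_i|^2\tag{4}$$

that have the following property.

Let $S$ be any cut made of whole parties, and let $H_i^S$ keep only the entries of $H_i$ that lead out of $S$. Suppose that $H_i^S=B_i\Gamma_i$, where

1. $\Gamma_i$ is local and involves only parties in $S$;
2. the block $B_{ip}$ of rows belonging to party $p$ vanishes for $p\in S$;
3. $\|B_{ip}\|^2\le\rho_{ip}\le1/2$ for deterministic numbers $\rho_{ip}$.

Then

$$\big((1-\epsilon)b(S)-1\big)\ln2\le\frac12\sum_i\mathbb E|\Gamma_iX_i|^2+2\sum_{i,p}\rho_{ip}C_{ip}.\tag{5}$$

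*Remark:* The number $C_{ip}$ measures how much party $p$ ever discloses about its noise in slot $i$. Only the individual blocks $B_{ip}$ need to be small, so $\|B_i\|$ may be large. The first term of (5) therefore need not grow with the number of receivers.

*Proof:* We compare the law $P$ of the code with a law $Q$ under which nothing crosses the cut.

*1) A transcript that separates the parties.* Write the noise in slot $i$ as $A_iN_i+N_i'+Z_i$. Given the signs, the vectors $N_i,N_i',Z_i$ are independent and Gaussian. Both $N_i$ and $Z_i$ are standard, and $N_i'$ has covariance $I-A_iA_i^{\mathsf T}$. Put

$$U_i=\Lambda_iX_i+N_i .$$

Let $\Omega$ consist of all signs, messages, common randomness and vectors $N_i'$. Let $M=(\Omega,U)$ and $Z_p=(Z_{ip})_i$.

Apart from its own signals, party $p$ observes $(A_iU_i+N_i')_p+Z_{ip}$. By induction, $X_{ip}$ is a function of $\Omega$, the earlier $U$'s and the earlier components of $Z_p$. Everything that $p$ sends or decodes is thus a function of $(M,Z_p)$.

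Given $\Omega$, the density of $(U,Z)$ is

$$\prod_p\gamma(z_p)\prod_i\gamma(u_i-\Lambda_ix_i).$$

Since $\Lambda_i$ is local, this is a product of positive factors, each involving at most one $z_p$. The $Z_p$ are therefore conditionally independent given $M$. Consequently,

$$\sum_p\mathbb E\,D(P_{Z_p|M}\|\gamma)=I(Z;U|\Omega)\le\mathbb E\,D(P_{U|Z,\Omega}\|\gamma)=\frac12\sum_i\mathbb E|\Lambda_iX_i|^2.\tag{6}$$

*2) Transport.* We use Talagrand's inequality in the form given by its original proof [13]. If $\Phi$ is the increasing triangular (Knothe) map that carries $\gamma$ to a law $\nu$, then

$$\int|\Phi(g)-g|^2\,d\gamma(g)\le2D(\nu\|\gamma).$$

For $\nu=P_{Z_p|M}$, which has a positive density, this map is a bijection and is measurable in $M$. Let $G_p$ be the preimage of $Z_p$. Under $P$, the $G_p$ are standard Gaussian, independent of each other and of $M$. Define

$$C_{ip}=\tfrac12\mathbb E|Z_{ip}-G_{ip}|^2 .$$

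Then (6) gives (4). These numbers do not depend on the cut.

*3) Shared noise.* Adjoin to $P$ independent standard Gaussian vectors $\xi_i$, with one coordinate for each row of $\Gamma_i$. Let $f_{ip}(x,g)$ be the density, relative to $\gamma\otimes\gamma$, of the pair

$$\big(x,\ B_{ip}x+(I-B_{ip}B_{ip}^{\mathsf T})^{1/2}g'\big),$$

where $x$ and $g'$ are independent standard Gaussians. Both marginals of this pair are standard. Define probability laws $R$ and $P'$ by

$$\frac{dR}{dP}=\prod_{i,p}f_{ip}(\xi_i,G_{ip}),\qquad \frac{dP'}{dP}=\prod_{i,p}f_{ip}(\xi_i,Z_{ip}).$$

Fix $p$ and integrate out the $G_q$ with $q\ne p$. This gives two properties of $R$.

- **(a)** The pair $(M,G_p)$ has the same law as under $P$. So does everything that $p$ sends or decodes, jointly with $M$.
- **(b)** Given $(M,G_p)$, the vector $\xi_i$ is Gaussian with mean $B_{ip}^{\mathsf T}G_{ip}$ and covariance $I-B_{ip}^{\mathsf T}B_{ip}$.

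Recall that $Z_p$ is a function of $(M,G_p)$. By (b), the conditional expectation of $\ln[f_{ip}(\xi_i,G_{ip})/f_{ip}(\xi_i,Z_{ip})]$ is the relative entropy between two Gaussians of equal covariance. Using (a), we obtain

$$D(R\|P')=\frac12\sum_{i,p}\mathbb E\big|(I-B_{ip}^{\mathsf T}B_{ip})^{-1/2}B_{ip}^{\mathsf T}(G_{ip}-Z_{ip})\big|^2\le2\sum_{i,p}\rho_{ip}C_{ip}.\tag{7}$$

*4) Cancelling the cut.* Under $P'$, the code runs with

$$Z_{ip}=B_{ip}\xi_i+(I-B_{ip}B_{ip}^{\mathsf T})^{1/2}Z'_{ip},$$

where the $\xi_i$ and $Z'_{ip}$ are independent standard Gaussians, independent of $(\Omega,N)$. Define $Q$ by running the same system with $\xi_i=\xi_i'-\Gamma_iX_i$, where $\xi_i'$ is fresh standard noise. This is well defined because $X_i$ is determined before slot $i$. We have

$$\ln\frac{dP'}{dQ}=\sum_i\Big(\langle\xi_i,\Gamma_iX_i\rangle+\frac12|\Gamma_iX_i|^2\Big).$$

Each coordinate of $\Gamma_iX_i$ is a function of $(M,G_q)$ for one party $q\in S$, and $B_{iq}=0$ for that party. By (b), the inner product has mean zero under $R$. By (a), the square has the same mean under $R$ as under $P$. With (7), this shows that $D(R\|Q)$ is at most the right side of (5).

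Under $Q$, the term $-B_i\Gamma_iX_i$ cancels every signal that leaves $S$. A party outside $S$ in some slot was also outside $S$ in all earlier slots. By induction, the observations made outside the cut are jointly independent of the messages that originate in $S_1$.

For each session counted in $b(S)$, choose one destination outside $S_L$. Let $F$ be the event that all of these decode correctly. Then $Q(F)\le2^{-b(S)}$. By (a) and the union bound, $R(F)\ge1-\epsilon$. Hence

$$D(R\|Q)\ge R(F)\ln\frac1{Q(F)}-\ln2\ge\big((1-\epsilon)b(S)-1\big)\ln2 .\qquad∎$$

### B. Domination by a Wired Network

Lemma 1 lets us replace any code by a wired network whose edges are priced by length. We locate each party at one of its nodes, chosen arbitrarily.

*Theorem 1 (Wired Domination):* Assume either that the network is static and $2<\alpha<3$, or that $m=1$ and $\alpha>2$. Put $h=\sqrt m$, and take any code of concurrency $m$ and energy $E$.

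There is a partition into parties of diameter at most $\sqrt2h$, which are single nodes when $m=1$. There are also weights $c_l(p,q)\ge0$ on unordered pairs of parties such that

$$\sum_l\sum_{\{p,q\}}c_l(p,q)\,d_l(p,q)\lesssim h^{3-\alpha}E,\tag{8}$$

and such that every cut made of whole parties satisfies

$$\sum_l\sum_{p\in S_l,\ q\notin S_l}c_l(p,q)\ge(1-\epsilon)b(S)-1.\tag{9}$$

*Remark:* One set of weights serves all cuts, destinations and sessions. This is what makes the theorem applicable to multicast.

*Proof:* See Appendix A.

## IV. MINIMUM-ENERGY MULTICAST WITH $m$ TRANSMITTERS

Call the nodes of $\{s\}\cup T$ *terminals*. Let $\tau_m$ be the weight of their minimum spanning tree under the prices (1).

*Theorem 2 (Energy Versus Concurrency):* In a static, uniformly spread network with $2<\alpha<3$, for every $m\ge1$,

$$\frac{\tau_m}{\log(2\min\{m,|T|\})}\lesssim\mathcal E_m\lesssim\tau_m.\tag{10}$$

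The logarithm can be omitted if the terminals are pairwise at least $\sqrt m$ apart. For one destination at any distance $d$,

$$\mathcal E_m\asymp d\cdot\min\{m,d^2\}^{-(3-\alpha)/2}.\tag{11}$$

*Remark:* Since $d^2\lesssim n$, (11) gives $\mathcal E_1/\mathcal E_n\asymp d^{3-\alpha}$. It also shows that coming within a constant factor of $\mathcal E_n$ requires $m=\Omega(d^2)$. When $d\asymp\sqrt n$, a constant fraction of all nodes must transmit together.

### A. Proof of the Upper Bound

Let $e(r)$ be the largest value of $\mathcal E_m$ over source–destination pairs at distance at most $r$. Direct transmission gives $e(r)\le(4\ln2)r^\alpha$.

Codes can be run one after another without increasing concurrency. We may therefore use any code as a bit pipe inside another, with common randomness masking its input to make it uniform. We first show that

$$e(r)\lesssim r^{\alpha-2}\qquad\text{for } r\le3\Delta\sqrt m.\tag{12}$$

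Fix a constant $\beta\ge8\Delta$, to be chosen below. Put

$$\eta=\frac1{2^{\alpha+2}(4^\alpha+3)},\qquad g=\lfloor c_0r^2/\beta^2\rfloor,\qquad g'=\lfloor\eta g\rfloor .$$

Then $g'\le m$. For $r$ above a constant $r_0(\beta)$, we also have $g'\ge\eta c_0r^2/(4\beta^2)\ge1$.

Take such an $r$, and nodes $u,z$ with $r/2<d(u,z)\le r$. By (G2), choose $g'$ senders within $r/\beta$ of $u$, and $g$ receivers within $r/\beta$ of $z$. Every sender–receiver distance lies in $[r/4,2r]$. The scheme has the three phases of [6].

1. Node $u$ divides its message among the senders.
2. The senders transmit together. In each slot, sender $a$ transmits $x_a\sqrt{r^\alpha/g'}$, with $x_a=\pm1$.
3. Each receiver $v$ rounds its sample randomly to a neighboring integer $\hat Y_v$, without bias, and forwards it to $z$.

In phase 2, the received amplitude $\lambda_{av}$ from $a$ to $v$ satisfies

$$2^{-\alpha}/g'\le\lambda_{av}^2\le4^\alpha/g'.$$

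Thus $\mathbb E\hat Y_v^2\le4^\alpha+3$. The law of $\hat Y_v$ does not depend on the inputs, and the slots are independent. Each receiver therefore needs to forward only $O(1)$ bits per slot.

Node $z$ estimates $x_a$ by the sign of $\sum_v\theta(a,v)\hat Y_v$. Given the inputs, this sum has independent terms, mean $x_a\sum_v\lambda_{av}$ and variance at most $(4^\alpha+3)g$. By Chebyshev's inequality, the estimate is wrong with probability at most

$$2^\alpha(4^\alpha+3)\,g'/g\le1/4 .$$

Its law does not depend on the other inputs, because they are multiplied by uniform signs. Each sender thus has a memoryless binary channel to $z$ with capacity greater than $1/6$ bit, and can use a code of rate $1/6$.

A slot of phase 2 delivers $g'/6$ bits for energy $r^\alpha$. It requires $O(g')$ bits to be moved over distances at most $r/\beta$ in phases 1 and 3. Hence

$$e(r)\le\max\big\{e(r/2),\ K_1e(r/\beta)+K_1\beta^2r^{\alpha-2}\big\},$$

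where $K_1$ does not depend on $\beta$. Choose $\beta$ so that $K_1\beta^{2-\alpha}\le1/2$. Choose $K_2\ge2K_1\beta^2$ so that $e(r)\le K_2r^{\alpha-2}$ for $r\le r_0$. Induction over dyadic ranges of $r$ now proves (12).

For $d>\sqrt m$, (G3) gives $\lesssim d/\sqrt m$ hops, each costing $\lesssim m^{(\alpha-2)/2}$. Thus $e(d)\lesssim\pi_m(d)$ for all $d$. Forwarding along the spanning tree gives $\mathcal E_m\lesssim\tau_m$. ∎

### B. Proof of the Lower Bound

Since $\pi_m$ is increasing, $\tau_m$ is attained by a Euclidean minimum spanning tree. Let $n_r$ be the number of its edges of length at least $r$.

Delete those edges and choose one terminal from each component, choosing $s$ from its own. Call the resulting set $T_r$. By minimality of the tree, its $n_r+1$ points are pairwise at least $r$ apart. For the same reason, every spanning tree of $T_r$ is at least as long as the deleted edges together.

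*1) Edges of length at least $6h$, where $h=\sqrt m$.* Apply Theorem 1. The points of $T_{6h}$ lie in different parties. Moving them to the locations of their parties shrinks their distances by a factor of at most $2$.

We use the following result of [14]. Suppose that weights on the pairs of a finite metric space total at least $1$ across every cut that splits a given subset. Then the sum of weight times distance is at least half the length of a minimum spanning tree of that subset.

By (9), the weights $c/((1-\epsilon)b-1)$ meet this condition for the parties of $T_{6h}$. Apply (8) and let $b\to\infty$. The edges of length at least $6h$ then have total length $\lesssim h^{3-\alpha}\mathcal E_m$, so their total price is $\lesssim\mathcal E_m$.

*2) Shorter edges.* For $r\ge1$, take the grid of side $r/2$ given by (G4). The points of $T_r$ lie in different cells. Apply (3) to the complement of each of these cells except that of $s$, and add the results. This gives

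$$n_r\,r^{\alpha-2}\lesssim\mathcal E_m.\tag{13}$$

For $d<6h$ we have $\pi_m(d)\asymp d^{\alpha-2}$. Group the short edges into classes of length $[r,2r)$, for $r=1,2,4,\dots$. By (13), each class has total price $\lesssim\mathcal E_m$. There are $\lesssim\log(2m)$ classes. Only $O(1)$ of them are nonempty if the terminals are at least $h$ apart.

Finally, let $\pi^*$ be the highest price of a short edge, so that $\pi^*\lesssim\mathcal E_m$. The edges of price below $\pi^*/|T|$ cost at most $\pi^*$ in total. The other short edges occupy $\lesssim\log(2|T|)$ classes. This proves (10), and (11) is the case $|T|=1$. ∎

## V. MINIMUM-ENERGY MULTICAST WITH ONE TRANSMITTER

We now allow mobility and any $\alpha>2$. In the layered model of [1], node $u$ broadcasts at rate $x_l(u,r)\ge0$ to all nodes within range $r$ in map $l$. With our noise normalization, this costs $(4\ln2)r^\alpha$ per bit. In cut form, the linear program of [1] is

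$$\mathcal E_{\rm LP}=\min\sum_{l,u,r}(4\ln2)\,r^\alpha\,x_l(u,r),$$

subject to

$$\sum_l\ \sum_{u\in S_l}\ \sum_{r\ge d_l(u,V\setminus S_l)}x_l(u,r)\ge1\tag{14}$$

for every cut with $s\in S_1$ and $T\not\subseteq S_L$. It is solvable in polynomial time, and network coding achieves its value [1], [15].

*Theorem 3 (Layering Under Time Division):* Let $\alpha>2$. For every sequence of uniformly spread maps, every source and every destination set,

$$\mathcal E_{\rm LP}\lesssim\mathcal E_1\le\mathcal E_{\rm LP}.$$

*Remark:* The constant does not depend on $n$, $L$, $T$ or the motion. With one transmitter per slot, energy accumulation, analog relaying, compression, feedback and the physical carrying of undecoded samples can together save only a constant factor.

*Proof:* Layered schemes have concurrency $1$, which gives the upper bound.

For the lower bound, apply Theorem 1 with $m=1$. For each pair $\{u,v\}$ and each map $l$, (G3) gives a path of $\lesssim d_l(u,v)$ hops of length at most $3\Delta$. Let every node of this path broadcast with range $3\Delta$ at the additional rate

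$$\frac{c_l(u,v)}{(1-\epsilon)b-1}.$$

If $S_l$ separates $u$ from $v$, then one of these broadcasts leaves $S_l$. So (9) implies (14). By (8), the cost of this solution is $\lesssim E/((1-\epsilon)b-1)$. Now let $b\to\infty$. ∎

## VI. CONCLUSION

The formulation of [1] separates transmitters in time and separates channel coding from network coding. In uniformly spread networks under the fading model (2), these two choices have very different costs. Given the first, the second loses a constant factor for every $\alpha>2$, even with mobility. The first loses a polynomial factor when $2<\alpha<3$, and (11) gives the loss at every intermediate level of concurrency.

We have not determined whether the logarithm in (10) is necessary, and we have not treated mobile networks with $m>1$. The results count radiated energy only, and place no limit on delay.

## APPENDIX A
## PROOF OF THEOREM 1

We split the channel into pieces, factor each piece in the two ways required by Lemma 1, and assign weights to each piece. Assume that $\mathbb EX_i(u)^2>0$ for all $u\in\mathcal A_i$, deleting the other nodes from $\mathcal A_i$. Let $\Pi_J$ denote the coordinate projection onto the nodes in $J$, and let $\delta>0$ be a small constant.

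*1) Parties and pieces.* If $m=1$, the parties are single nodes. Otherwise they are the nonempty cells of the grid of side $h$ given by (G4). Divide the nonzero entries of $H_i$ into matrices $H_k$ of two kinds, omitting empty ones.

A *border* $k=(i,q,p)$ holds the links of length less than $h$ from party $q$ to party $p$. At most eight borders enter a party in each slot, and there are none when $m=1$. Since $X_i$ is independent of $\theta_i$, (G4) gives

$$\sum_{\text{borders}}\mathbb E|H_kX_i|^2\lesssim h^{2-\alpha}E.\tag{15}$$

For $j\ge0$, put $\ell_j=2^jh$ and tile the plane by squares $J$ of side $\ell_j$. A *patch* $k=(i,j,J)$ holds the links whose transmitter lies in $J$ and whose length lies in $[\ell_j,2\ell_j)$. Positions refer to the map of slot $i$.

Let $\mathcal P_k$ be the set of parties with a node within $2\ell_j$ of $J$. These parties number $\lesssim4^j$ and lie in a square of side $\lesssim\ell_j$. For fixed $i$ and $j$, each party belongs to $O(1)$ of the sets $\mathcal P_k$.

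*2) Norms.* Consider an $a\times a'$ matrix with independent mean-zero entries bounded by $1$. Its norm exceeds $K(\sqrt a+\sqrt{a'}+t)$ with probability at most $2e^{-t^2}$, where $K$ is absolute [16, Thm. 4.4.5].

For a patch, put $\nu_k=\|H_k\|$ and $\omega_k=\max_p\|\Pi_pH_k\|$. The entries of $H_k$ are bounded by $\ell_j^{-\alpha/2}$, and it has $\lesssim\ell_j^2$ nonzero rows and columns. Each $\Pi_pH_k$ has $\lesssim h^2$ nonzero rows and at most $m=h^2$ nonzero columns. This is the only use of the limit on concurrency. With a union bound over $\mathcal P_k$, we obtain

$$\mathbb E\nu_k^2\lesssim\ell_j^{2-\alpha},\qquad \mathbb E\omega_k^2\lesssim(h^2+j)\,\ell_j^{-\alpha}\le(j+1)\,2^{-j\alpha}h^{2-\alpha}.\tag{16}$$

Both $\nu_k$ and $\omega_k$ are independent of $X_i$.

*3) The first factorization.* Put $w_j=\delta\,2^{-j(\alpha-2)/2}$. Factor borders and patches, respectively, as

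$$H_k=\Big(\frac14\Pi_p\Big)(4H_k),\qquad H_k=\Big(\frac{\sqrt{w_j}}{\nu_k}H_k\Big)\Big(\frac{\nu_k}{\sqrt{w_j}}\Pi_J\Big).$$

Place the left factors of slot $i$ side by side to form $A_i$, and stack the right factors to form $\Lambda_i$. Then $H_i=A_i\Lambda_i$, and $\Lambda_i$ is local. For small $\delta$,

$$A_iA_i^{\mathsf T}\preceq\frac1{16}\sum_{\text{borders}}\Pi_p+\sum_{\text{patches}}w_j\Pi_{\mathcal P_k}\preceq I,$$

where the sums are over the pieces of slot $i$. By (15) and (16),

$$\sum_i\mathbb E|\Lambda_iX_i|^2\lesssim h^{2-\alpha}E+\sum_j\frac{\ell_j^{2-\alpha}}{w_j}E\lesssim h^{2-\alpha}E.$$

Take the numbers $C_{ip}$ from Lemma 1, and put $y_{ip}=C_{ip}+h^{2-\alpha}\,\mathbb E|X_{ip}|^2$. Then

$$\sum_{i,p}y_{ip}\lesssim h^{2-\alpha}E.\tag{17}$$

For a patch, let $y_k=\sum_{p\in\mathcal P_k}y_{ip}$, which is positive. Give each $p\in\mathcal P_k$ the mass

$$\mu_k(p)=y_{ip}+y_k/|\mathcal P_k| .$$

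The total mass is $2y_k$.

*4) The second factorization.* Fix a cut $S$, and consider only the pieces that have a link leaving $S$. For such a patch, let $\mu_k^+$ and $\mu_k^-$ be its masses inside and outside $S$. Both lie between $y_k/|\mathcal P_k|$ and $2y_k$. Therefore

$$\rho_k:=\delta\,2^{-j\alpha/2}\sqrt{\mu_k^+/\mu_k^-}\lesssim\delta\,2^{-j(\alpha-2)/2},$$

with an implied constant independent of $\delta$. Factor the crossing parts of borders and patches as

$$H_k^S=\Big(\frac18\Pi_p\Big)(8H_k),\qquad H_k^S=\Big(\frac{\sqrt{\rho_k}}{\omega_k}H_k^S\Big)\Big(\frac{\omega_k}{\sqrt{\rho_k}}\Pi_{J\cap S}\Big).$$

Assemble $B_i$ and $\Gamma_i$ as before. Conditions 1 and 2 of Lemma 1 hold. In condition 3, take $\rho_{ip}=0$ for $p\in S$. For $p\notin S$, take

$$\rho_{ip}=\frac1{64}\#\{\text{crossing borders into }p\}+\sum_{\text{crossing patches with }p\in\mathcal P_k}\rho_k ,$$

counting only the pieces of slot $i$. This is at most $1/2$ for small $\delta$.

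The right side of (5) is now a sum over crossing pieces. A border contributes

$$32\,\mathbb E|H_kX_i|^2+C_{ip}/32.\tag{18}$$

By (16), a patch contributes at most a constant times

$$\frac{(j+1)2^{-j\alpha}\mu_k^+}{\rho_k}+\rho_k\mu_k^-\lesssim(j+1)\,2^{-j\alpha/2}\sqrt{\mu_k^+\mu_k^-}.\tag{19}$$

*5) The weights.* For every border $(i,q,p)$, put the weight (18) on the pair $\{p,q\}$. For every patch, apply Lemma 2 below to the masses $\mu_k$, and multiply the resulting weights by $(j+1)2^{-j\alpha/2}$. Add up the weights from the slots of each map.

These weights do not depend on the cut. By (5), (18) and (19), a constant multiple of them satisfies (9).

Each border joins parties at distance $\lesssim h$. By (15) and (17), the borders contribute $\lesssim h^{3-\alpha}E$ to the left side of (8). By Lemma 2, the patches contribute at most a constant times

$$\sum_{k=(i,j,J)}(j+1)^2\,2^{-j\alpha/2}\,\ell_j\,y_k\lesssim h\sum_{j\ge0}(j+1)^2\,2^{-j(\alpha-2)/2}\sum_{i,p}y_{ip}\lesssim h^{3-\alpha}E.$$

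The series converges because $\alpha>2$. This proves (8). ∎

## APPENDIX B
## A QUADTREE LEMMA

*Lemma 2:* Let $N$ points in a square of side $\ell$ have masses $\mu(p)\ge0$, with total $\bar\mu$. There are weights $c(p,q)\ge0$ such that

$$\sum_{\{p,q\}}c(p,q)\,d(p,q)\lesssim\ell\,\bar\mu\log(2N),$$

and such that the weight across every partition $(S,S^c)$ is at least $\sqrt{\mu(S)\mu(S^c)}$.

*Proof:* Subdivide the square into quarters $t_0=\lceil\log_4N\rceil$ times, and add a last level consisting of the individual points. Choose a representative point in each nonempty part. Join the representative of each part $J$ to that of its parent, with weight $\sqrt{\mu(J)\bar\mu}$.

Level $t$ has at most $4^t$ parts, and its edges have length $\lesssim\ell\,2^{-t}$. By the Cauchy–Schwarz inequality, its weights sum to at most $2^t\bar\mu$. Each of the $t_0+1$ levels therefore costs $\lesssim\ell\bar\mu$.

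By symmetry, suppose that the representative of the whole square lies in $S$. The chain from it to any point of $S^c$ contains an edge that crosses the partition. So the parts $J$ whose edges cross the partition cover $S^c$. Their total weight is

$$\sum_J\sqrt{\mu(J)\bar\mu}\ge\sqrt{\mu(S^c)\,\bar\mu}\ge\sqrt{\mu(S)\mu(S^c)}.\qquad∎$$

## APPENDIX C
## MULTIPLE UNICAST SESSIONS

Coding across sessions does not remove the dependence on concurrency.

*Theorem 4 (Bit-Meters per Unit Energy):* Fix a static, uniformly spread network with $2<\alpha<3$, and unicast sessions $\sigma$ with source–destination distances $d_\sigma$. Along any sequence of codes of concurrency $m$ with $\epsilon\to0$ and message lengths $b_\sigma\to\infty$,

$$\limsup\frac{\sum_\sigma b_\sigma d_\sigma}{E}\lesssim m^{(3-\alpha)/2}.$$

If every $d_\sigma\ge\sqrt m$, this order is achievable.

*Remark:* Let each node have unit power, and let $n$ sessions of equal rate have mean distance $\asymp\sqrt n$. Their total throughput is then $O(\sqrt n\,m^{(3-\alpha)/2})$, whatever the bandwidth. In model (2), the exponent $2-\alpha/2$ of [6] thus requires $m\ge n^{1-o(1)}$.

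*Proof:* Apply Theorem 1, and consider the sessions with $d_\sigma\ge6h$. The two parties of such a session are at least $d_\sigma/2$ apart. Cut the parties by horizontal and vertical lines, in both orientations, and integrate (9) over the position of the line in the square. By (8),

$$(1-\epsilon)\sum_{d_\sigma\ge6h}b_\sigma d_\sigma\lesssim h^{3-\alpha}E+O_{n,m}(1),$$

where the last term does not depend on the code.

Next, let $r<6h$ be a power of two, and take the grid of side $r/2$ given by (G4). A session with $r\le d_\sigma<2r$ has its endpoints in different cells. Add (3) over the complements of all nonempty cells, and multiply by $2r$. This gives

$$(1-\epsilon)\sum_{r\le d_\sigma<2r}b_\sigma d_\sigma\lesssim r^{3-\alpha}E+O_{n,m}(1).$$

Since $\alpha<3$, the sum of $r^{3-\alpha}$ over these $r$ is $\lesssim h^{3-\alpha}$. This proves the bound. For achievability, serve the sessions one after another using Theorem 2. ∎
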